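\documentclass[11pt]{amsart}
\usepackage[text={420pt,660pt},centering]{geometry}
\usepackage{amssymb,mathtools,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\sfE}{\mathsf{E}}
\newcommand{\sfS}{\mathsf{S}}
\newcommand{\sfF}{\mathsf{F}}
\newcommand{\sfH}{\mathsf{H}}
\newcommand{\sfM}{\mathsf{M}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\mcl}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tp}{\intercal}
\newcommand{\Id}{\mathrm{Id}}
\renewcommand{\d}{\mathrm{d}}
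\renewcommand{\bar}{\overline}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\hat}{\widehat}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Hopf}{Hopf}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Convergence rate for non-convex multi-species spin glasses]{On the convergence rate of the free energy of non-convex multi-species spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider multi-species spin glasses with bounded vector spins and a mixed $p$-spin interaction whose covariance function is entire but need not be convex. H.-B.~Chen proved that the limit of the free energy, when it exists, is a critical value of an explicit functional. We show that the free energy at size $N$ differs from such a critical value by at most $N^{-1/2}$ times a power of $\log N$. The estimate is uniform over spin distributions, species proportions, and bounded sets of inverse temperatures and external fields. A bipartite example shows that the exponent $1/2$ in this uniform estimate cannot be improved. The best earlier bounds for non-convex models known to us are of order $N^{-1/4}$, for spins taking finitely many values.
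\end{abstract}

\maketitle

\section{Introduction}

In~\cite{chen}, H.-B.~Chen studied multi-species spin glasses with vector spins and non-convex interactions. His main theorem, which extends~\cite{CM}, asserts that whenever the free energy converges, its limit is the value of an explicit functional at a critical point. The convergence has since been established, and the limit has been identified~\cite{ho,BCHIM}.

It remains to know how well this critical value describes a system of finite size $N$. For non-convex models at arbitrary temperature, the best error bounds that we know of are of order $N^{-1/4}$. They were obtained in~\cite{ho} for vector spins with finitely many values, and in~\cite{CCM} for multi-species models with centered Ising spins.

In this work, we prove a bound of order $N^{-1/2}$, up to a power of $\log N$, for arbitrary distributions of bounded spins and arbitrary species proportions. The interaction may be non-convex and also degenerate, as in bipartite or pure $p$-spin models. We also show that $1/2$ is the optimal exponent for a locally uniform estimate in this class of models.

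The exponent $1/4$ has a simple origin. To make the overlap concentrate, the earlier proofs add a hierarchical field of strength $\eps$. This changes the free energy by $\eps$ and leaves an error $(N\eps)^{-1/3}$. We avoid the first cost by converting the interaction itself, little by little, into a hierarchical field. That field need not be strong enough to make the overlap concentrate. We show that, at a critical point of a suitable finite-volume functional, it nevertheless controls the one covariance that the interpolation requires.

\subsection{Setting}

The model is that of~\cite{chen}, in slightly lighter notation.

\subsubsection{Matrices and paths}
For matrices or vectors of equal size, we write $a\cdot b$ for the entry-wise inner product and $|a|=\sqrt{a\cdot a}$. Between symmetric matrices, $a\le b$ always means that $b-a$ is positive semi-definite.

Fix a finite set $\sS$ of species and positive integers $\kappa=(\kappa_s)_{s\in\sS}$. Set $D=\sum_s\kappa_s$ and $\bar\kappa=\max_s\kappa_s$. We identify $\R^D$ with $\bigoplus_s\R^{\kappa_s}$, and $\sfE=\prod_s\R^{\kappa_s\times\kappa_s}$ with the space of block-diagonal $D\times D$ matrices. Let $\sfS$ and $\sfS_+$ consist of the symmetric and the positive semi-definite elements of $\sfE$. Let $\mcl Q$ be the set of right-continuous increasing paths $q:[0,1)\to\sfS_+$, and let $\mcl Q_r=\mcl Q\cap L^r$. For $q\in\mcl Q_\infty$, we denote by $q(1)$ the left limit at $1$.

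\subsubsection{Species, spins, and interaction}
For each $N$, the sites $\{1,\dots,N\}$ are divided into sets $(I_{N,s})_{s\in\sS}$ with proportions $\lambda_N=(|I_{N,s}|/N)_{s\in\sS}$. Let $\blacktriangle_\infty$ be the set of probability vectors on $\sS$, and let $\blacktriangle_N\subset\blacktriangle_\infty$ be the set of possible values of $\lambda_N$.

Let $\mu_s$ be a probability measure on $[-1,1]^{\kappa_s}\subset\R^D$. (Allowing finite measures, as in~\cite{chen}, only adds an explicit constant to the free energy.) Under $P_{N,\lambda_N}$, the spins of a configuration $\sigma=(\sigma_1,\dots,\sigma_N)$ are independent, and $\sigma_i$ has law $\mu_s$ for $i\in I_{N,s}$. The overlap is
\begin{equation*}
R(\sigma,\sigma')=\frac1N\sum_{i=1}^N\sigma_i(\sigma'_i)^\tp\in\sfE .
\end{equation*}
It satisfies $|R|\le D$ and $|\tr R|\le D$. Throughout, we assume that $\xi:\sfE\to\R$ has the mixed $p$-spin form (see~\cite[Section~1.5]{CM} and~\cite[Section~6]{mou23})
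\begin{equation}\label{e.xi}
\xi(a)=\sum_{k\ge0}\mathsf B_k\cdot a^{\otimes k},\qquad \sum_{k\ge0}|\mathsf B_k|r^k<\infty\quad\text{for all }r>0,
\end{equation}
where each $\mathsf B_k$ is a positive semi-definite $D^k\times D^k$ matrix. No convexity is assumed. With independent centered Gaussian vectors $g_{i_1\dots i_k}$ of covariance $\mathsf B_k$, we set
\begin{equation}\label{e.HN}
H_N(\sigma)=\sum_{k\ge0}N^{\frac{1-k}2}\sum_{i_1,\dots,i_k=1}^N g_{i_1\dots i_k}\cdot(\sigma_{i_1}\otimes\dots\otimes\sigma_{i_k}),
\end{equation}
so that $\E H_N(\sigma)H_N(\sigma')=N\xi(R(\sigma,\sigma'))$.

\subsubsection{Hamiltonian and free energy}
Let $\fR$ be the Ruelle probability cascade whose overlap $\alpha\wedge\alpha'$ is uniform on $[0,1]$. Given $\fR$ and $q\in\mcl Q_\infty$, let $w_1,\dots,w_N$ be independent centered $\R^D$-valued Gaussian processes with $\E\, w_i(\alpha)w_i(\alpha')^\tp=q(\alpha\wedge\alpha')$; see~\cite[Section~4]{CM}. For $t\ge0$, set
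\begin{equation*}
H^{t,q}_N(\sigma,\alpha)=\sqrt{2t}H_N(\sigma)-tN\xi(R(\sigma,\sigma))+\sqrt2\sum_{i=1}^Nw_i(\alpha)\cdot\sigma_i-Nq(1)\cdot R(\sigma,\sigma).
\end{equation*}
For a nonzero finite measure $P$ on configurations, we define
\begin{equation*}
F_N(t,q;P)=-\frac1N\E\log\iint e^{H^{t,q}_N(\sigma,\alpha)}\,\d P(\sigma)\,\d\fR(\alpha).
\end{equation*}
The free energy of the model is $\bar F_{N,\lambda_N}(t,q)=F_N(t,q;P_{N,\lambda_N})$. Gaussian interpolation, as in~\cite[Proposition~5.1]{CM}, gives
\begin{equation}\label{e.lip}
|F_N(t,q;P)-F_N(t,q';P)|\le D|q-q'|_{L^1},
\end{equation}
and the definition extends by continuity to $q\in\mcl Q_1$.

\subsubsection{Functional and critical points}
For $\lambda\in\blacktriangle_\infty$, let $\psi_\lambda(q)=\sum_s\lambda_sF_1(0,q;\mu_s)$. This function is Fr\'echet differentiable on $\mcl Q_2$. The Hamilton--Jacobi functional of~\cite{chen} is
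\begin{equation*}
\mcl J_{\lambda,t,q}(q',p)=\psi_\lambda(q')+\la p,q-q'\ra_{L^2}+t\int_0^1\xi(p).
\end{equation*}
A pair $(q',p)\in\mcl Q_2\times\mcl Q_2$ is a \textbf{critical point} if $q'=q+t\nabla\xi(p)$ and $p=\partial_q\psi_\lambda(q')$.

\subsection{Main results}

The result that we strengthen is~\cite[Theorem~1.2]{chen}. It states that if $\lambda_N\to\lambda$ and $\bar F_{N,\lambda_N}$ converges pointwise on $[0,\infty)\times\mcl Q_1$, then for every $t\ge0$ and $q\in\mcl Q_2$ the limit equals $\mcl J_{\lambda,t,q}(q',p)$ for some critical point $(q',p)$.

\begin{theorem}[Quantitative critical point representation]\label{t.main}
Assume~\eqref{e.xi}. For every $T>0$, there is a constant $C$, depending only on $\xi$, $\kappa$, and $T$, such that the following holds. For every $\lambda\in\blacktriangle_\infty$, $t\in[0,T]$, and $q\in\mcl Q_\infty$ with $|q|_{L^\infty}\le T$, there is a critical point $(q',p)$ of $\mcl J_{\lambda,t,q}$ such that, for all $N\ge2$ and $\lambda_N\in\blacktriangle_N$,
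\begin{equation}\label{e.main}
\big|\bar F_{N,\lambda_N}(t,q)-\mcl J_{\lambda,t,q}(q',p)\big|\le C\bigg(\frac{(\log N)^{1+\bar\kappa/2}}{\sqrt N}+|\lambda_N-\lambda|\bigg).
\end{equation}
If $n=\sum_s|\supp\mu_s|$ is finite, then $(\log N)^{1+\bar\kappa/2}$ can be replaced by $\sqrt n\log N$.
\end{theorem}

For a given system one can take $\lambda=\lambda_N$, and the last term vanishes. For Ising spins in deterministic external fields, or for Potts spins, the error is then $O(N^{-1/2}\log N)$. We denote by $f_\lambda(t,q)$ the critical value in~\eqref{e.main}. It is the limit free energy, for which a variational formula is given in~\cite{BCHIM}.

The next result shows that no bound of order $o(N^{-1/2})$ can hold in Theorem~\ref{t.main}.

\begin{theorem}[Optimality of the exponent]\label{t.optimal}
Let $\sS=\{1,2\}$, $\kappa_1=\kappa_2=1$, $\xi(a)=a_1a_2$, and $\lambda=(\frac12,\frac12)$, and let $\mu_1=\mu_2$ be uniform on $\{0,1\}$. Let $q^\delta$ be the constant path $(1+\delta,1-\delta)$. There are $t,c>0$ such that, for every even $N$,
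\begin{equation*}
\sup_{0\le\delta\le1/2}\big|\bar F_{N,\lambda}(t,q^\delta)-f_\lambda(t,q^\delta)\big|\ge\frac c{\sqrt N}.
\end{equation*}
\end{theorem}

This optimality concerns the locally uniform estimate. A particular model at a particular parameter may converge faster, and we do not claim that the logarithms in~\eqref{e.main} are necessary.

Lastly, the self-overlap correction in $H^{t,q}_N$ can be removed. For $G:\sfE\to\R$, set
\begin{equation*}
\bar F^G_{N,\lambda_N}(t,q)=F_N\big(t,q;e^{NG(R(\sigma,\sigma))}P_{N,\lambda_N}\big).
\end{equation*}
For $t=\frac12$, $q=0$, and $G=\frac12\xi$, this equals $-\frac1N\E\log\int e^{H_N}\d P_{N,\lambda_N}$.

\begin{theorem}[Rate with a self-overlap term]\label{t.G}
Assume~\eqref{e.xi}, and let $G$ be given by a power series that converges absolutely on all of $\sfE$. There are functions $f^G_\lambda$, $\lambda\in\blacktriangle_\infty$, such that both bounds of Theorem~\ref{t.main} hold for $|\bar F^G_{N,\lambda_N}(t,q)-f^G_\lambda(t,q)|$, in the same range of parameters and with $C$ also depending on $G$.
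\end{theorem}

\subsection{Related works}

For convex interactions, the limit free energy is given by the Parisi formula~\cite{gue03,tal06,pan,pan.multi,pan.vec}. For non-convex interactions, a one-sided bound was proved in~\cite{mou21,mou23}, and the critical point representation in~\cite{CM,chen}. The limit was then identified for centered Ising spins~\cite{CIM}, spherical spins~\cite{CMsph}, Ising spins with external fields~\cite{BM}, and general vector spins of several species~\cite{BCHIM}. Its existence for vector spins was first shown in~\cite{ho}. The rates $N^{-1/4}$ mentioned above are~\cite[Remark~2.2]{ho} and~\cite[Theorem~2]{CCM}; the latter uses the adaptive interpolation of~\cite{BaMa}. Quantitative Parisi formulas for the Sherrington--Kirkpatrick model were obtained by Aronow and Lopatto~\cite{AL}.

We borrow several ideas from these works. From~\cite{AL} come the use of the Brascamp--Lieb inequality conditionally on a sampled configuration, further developed in~\cite{ho,BM}, and the plan of integrating an overlap estimate along an optimized interpolation. Prescribing the empirical measure of the spins to gain a transitive symmetry comes from~\cite{BM,BCHIM}. The convexity of the free energy under this symmetry is due to~\cite{BCHIM} and is essential here. Our comparison of the sizes $N$ and $mN$ follows the scheme of~\cite{ho}. More precise attributions are given where these ideas are used.

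The new ingredients are the covariance estimate of Proposition~\ref{p.cov} and the interpolation in the proof of Proposition~\ref{p.hopf}. To reach spins with infinitely many values, we match moments, a classical device in the study of Gaussian mixtures (see e.g.~\cite{GV}).

\subsection{Outline of the paper}

Section~\ref{s.prelim} describes the free energy as a function of a path of covariance matrices and proves its convexity under a transitive symmetry. Section~\ref{s.cov} contains the covariance estimate. In Section~\ref{s.interp}, we show that the free energy at a fixed empirical measure is given by a finite-volume Hopf formula up to $O(N^{-1/2}\log N)$. In Section~\ref{s.general}, we deduce Theorems~\ref{t.main} and~\ref{t.G}. Theorem~\ref{t.optimal} is proved in Section~\ref{s.optimal}.

\section{The recursion and convexity}\label{s.prelim}

Our interpolation passes through hierarchical fields that are not linear in the spins. In this section, we therefore collect the needed facts for general Gaussian fields on a finite set $X$.

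\subsection{The recursion}

Let $L\in\N$ and $\zeta_k=k/L$. Let $z_0,\dots,z_{L-1}$ be independent centered Gaussian vectors in $\R^X$ with covariances $\Sigma_0,\dots,\Sigma_{L-1}$. Let $v\in\R^X$ and $h_k=v+z_0+\dots+z_k$. For $h\in\R^X$ and $1\le k\le L-1$, define
\begin{equation*}
\Phi_{L-1}(h)=\log\sum_{x\in X}e^{h(x)},\qquad\Phi_{k-1}(h)=\zeta_k^{-1}\log\E e^{\zeta_k\Phi_k(h+z_k)}.
\end{equation*}
By induction, each $\Phi_k$ is smooth, convex, $1$-Lipschitz for the supremum norm, and satisfies $\Phi_k(h)\ge\max h$.

We recall the relation to cascades. For $1\le k\le L-1$ and $\beta\in\N^{k-1}$, let $(\mathsf t_{\beta j})_{j\in\N}$ be the arrival times of an independent standard Poisson process. For $\alpha\in\N^{L-1}$, let $\alpha|k$ be its first $k$ coordinates, and set $\mathsf w_\alpha=\prod_{k=1}^{L-1}\mathsf t_{\alpha|k}^{-1/\zeta_k}$. For $\beta\in\N^k$, let $z_\beta$ be an independent copy of $z_k$. By~\cite[Theorem~2.9]{pan},
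\begin{equation}\label{e.cascade}
\E\Phi_0(h_0)=\E\log\sum_{\alpha,x}\mathsf w_\alpha\exp\Big(v(x)+\sum_{k=0}^{L-1}z_{\alpha|k}(x)\Big)-\E\log\sum_\alpha\mathsf w_\alpha,
\end{equation}
and both terms are finite.

The \textbf{tilted law} of $(z_0,\dots,z_{L-1},x)$ is defined as follows. The vector $z_0$ keeps its Gaussian law. Given $z_0,\dots,z_{k-1}$, the vector $z_k$ has density $e^{\zeta_k(\Phi_k(h_k)-\Phi_{k-1}(h_{k-1}))}$ with respect to its Gaussian law. Finally, $x\in X$ is drawn with probability proportional to $e^{h_{L-1}(x)}$. The joint density with respect to the Gaussian law times the counting measure is
\begin{equation}\label{e.density}
\exp\Big(h_{L-1}(x)-\frac1L\sum_{k=0}^{L-1}\Phi_k(h_k)\Big).
\end{equation}
We write $\bE$ for the expectation under this law, and $\bE_k$, $\Cov_k$ for the expectation and covariance given $z_0,\dots,z_k$. Set
\begin{equation*}
\pi_k=\nabla\Phi_k(h_k),\qquad A_k=\nabla^2\Phi_k(h_k),\qquad\Gamma_k=\diag(\pi_k)-\pi_k\pi_k^\tp,\qquad\rho_k=\bE\,\pi_k\pi_k^\tp .
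\end{equation*}
Differentiating the recursion gives
\begin{equation}\label{e.rec}
\pi_{k-1}=\bE_{k-1}\pi_k,\qquad A_{k-1}=\bE_{k-1}A_k+\zeta_k\Cov_{k-1}(\pi_k).
\end{equation}
Hence $\pi_k$ is the conditional law of $x$ given $z_0,\dots,z_k$. Each $\rho_k$ is both a probability measure on $X\times X$ and a positive semi-definite matrix, and $\rho_{k+1}-\rho_k=\bE\Cov_k(\pi_{k+1})\ge0$.

The next lemma is a discrete form of~\cite[Lemma~3.6]{ho}.

\begin{lemma}\label{l.hessian}
We have $\zeta_k\Gamma_k\le A_k\le\Gamma_k$. If $0\le\Sigma\le\Sigma_{k+1}$ and all diagonal entries of $\Sigma$ are at most $1$, then
\begin{equation}\label{e.increment}
\rho_{k+1}-\rho_k\ge\tfrac12\,\bE[A_k\Sigma A_k].
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows by backward induction from $A_{L-1}=\Gamma_{L-1}$, from~\eqref{e.rec}, and from $\Gamma_{k-1}=\bE_{k-1}\Gamma_k+\Cov_{k-1}(\pi_k)$.

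For the second, write $z_{k+1}=By+z'$, where $B=\Sigma^{1/2}$ and, before tilting, $y$ is standard Gaussian and independent of $z'$. Gaussian integration by parts gives
\begin{equation*}
\Cov_k(y,\phi)=\bE_k\nabla_y\phi+\zeta_{k+1}B\Cov_k(\pi_{k+1},\phi)
\end{equation*}
for smooth Lipschitz $\phi$. Taking $\phi=\pi_{k+1}$ and then $\phi=y$, and using~\eqref{e.rec}, we get
\begin{equation*}
\Cov_k(y,\pi_{k+1})=BA_k,\qquad\Cov_k(y)=\Id+\zeta_{k+1}BA_kB .
\end{equation*}
Since $\tr(BA_kB)\le\tr(\Sigma\diag(\pi_k))\le1$, we have $\Cov_k(y)\le2\,\Id$. Therefore
\begin{equation*}
0\le\Cov_k\big(\pi_{k+1}-\tfrac12A_kBy\big)\le\Cov_k(\pi_{k+1})-\tfrac12A_k\Sigma A_k .\qedhere
\end{equation*}
\end{proof}

A \textbf{covariance path} is a sequence $\bc$ of $X\times X$ matrices with $0=\bc_{-1}\le\bc_0\le\dots\le\bc_{L-1}$. For sequences of matrices, we write $\la\rho,\bc\ra=\frac1L\sum_{k=0}^{L-1}\rho_k\cdot\bc_k$. Given a measure $P$ with support $X$, we define
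\begin{equation*}
\sfF(\bc)=-\frac1N\E\Phi_0(h_0),\qquad\text{where }\ \Sigma_k=2N(\bc_k-\bc_{k-1}),\quad v(x)=\log P(x)-N\bc_{L-1}(x,x).
\end{equation*}
Let $\mcl Q^L$ be the set of paths $q\in\mcl Q$ that take a constant value $q_k$ on each $[\zeta_k,\zeta_{k+1})$. For such paths, $\fR$ can be replaced by the discrete cascade. So if $X$ is a set of configurations, then~\eqref{e.cascade} gives
\begin{equation}\label{e.F=F}
F_N(t,q;P)=\sfF\big(t\xi(R)+q\cdot R\big),\qquad q\in\mcl Q^L .
\end{equation}

The function $\sfF$ is continuously differentiable on the cone of covariance paths, with
\begin{equation}\label{e.grad}
\nabla\sfF(\bc)=\rho=(\rho_k)_{0\le k<L}.
\end{equation}
Indeed, the derivative of $\E\Phi_0(h_0)$ in $v$ is $\bE\pi_0$. By Gaussian integration by parts, its derivative in $\Sigma_k$ is $\frac12(\bE A_k+\zeta_k\rho_k)$. By~\eqref{e.rec}, we have $\bE A_k+\zeta_k\rho_k=\diag(\bE\pi_0)-\frac1L\sum_{j\ge k}\rho_j$. Summation by parts yields~\eqref{e.grad}.

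\subsection{Positive kernels}

We call $S:X\times X\to\sfE$ a \textbf{positive kernel} if the block matrix $(S(x,y))_{x,y}$ is symmetric and positive semi-definite. Equivalently, $S(x,y)=\tau(x)\tau(y)^\tp$ for some matrices $\tau(x)$ with $D$ rows. The overlap is an example. We regard scalar functions on $X\times X$ as matrices. For a matrix $\rho$ and any function $S$ on $X\times X$, we write $\rho(S)=\sum_{x,y}\rho(x,y)S(x,y)$.

\begin{lemma}\label{l.kernel}
Let $S$ be a positive kernel, $b\in\sfS_+$, and $\rho\ge0$. Then $\rho(S)\in\sfS_+$. The kernels $S+b$, $\nabla\xi(S)$, and $\nabla\xi(S+b)-\nabla\xi(S)$ are positive. As $X\times X$ matrices,
\begin{equation*}
b\cdot S\ge0,\qquad\xi(S)\ge0,\qquad\xi(S+b)-\xi(S)\ge b\cdot\nabla\xi(S).
\end{equation*}
\end{lemma}

\begin{proof}
The claims on $\rho(S)$, $S+b$, and $b\cdot S$ are immediate. If $S_i(x,y)=\tau_i(x)\tau_i(y)^\tp$, then $\mathsf B_k\cdot(S_1\otimes\dots\otimes S_k)$ is the Gram matrix of the family $\mathsf B_k^{1/2}(\tau_1(x)\otimes\dots\otimes\tau_k(x))$. Let $S'$ be any positive kernel. Expanding~\eqref{e.xi} shows that each of
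\begin{equation*}
\xi(S),\qquad\xi(S+b)-\xi(S)-b\cdot\nabla\xi(S),\qquad S'\cdot\nabla\xi(S),\qquad S'\cdot\big(\nabla\xi(S+b)-\nabla\xi(S)\big)
\end{equation*}
is a sum of such Gram matrices. In the last two, take $S'(x,y)$ to be the block-diagonal part of $u(x)u(y)^\tp$, for an arbitrary $u:X\to\R^D$, and sum over $x,y$. Since also $\nabla\xi(a^\tp)=\nabla\xi(a)^\tp$, the two remaining kernels are positive.
\end{proof}

\subsection{Convexity under a transitive symmetry}\label{s.convex}

We use the Brascamp--Lieb inequality in the following form.

\begin{lemma}\label{l.BL}
Let $\mathfrak m$ be a log-concave probability measure on a Euclidean space, let $U\ge0$ be smooth and convex, and let $\mathfrak m'\propto e^{-U}\mathfrak m$. Let $f$ be smooth and bounded, with $\nabla f=(\nabla^2U)u$ for a continuous vector field $u$ such that $u\cdot(\nabla^2U)u$ is bounded. Then $\Var_{\mathfrak m'}f\le\int u\cdot(\nabla^2U)u\,\d\mathfrak m'$.
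\end{lemma}

\begin{proof}
Suppose that $\mathfrak m$ has a smooth density $e^{-V}$ with $\nabla^2V$ positive definite. By~\cite[Theorem~4.1]{BL}, the variance is at most $\int\nabla f\cdot(\nabla^2U+\nabla^2V)^{-1}\nabla f\,\d\mathfrak m'$, which is at most the stated bound. A general $\mathfrak m$ is a weak limit of such measures: convolve it with a narrow Gaussian and multiply by a wide one. Both sides pass to the limit.
\end{proof}

Until the end of Section~\ref{s.interp}, a group acts transitively on $X$, and $P$ is the counting measure. A function on $X\times X$ is \textbf{invariant} if it is preserved by the diagonal action. Let $\mcl C$ be the cone of invariant covariance paths, inside the Euclidean space of $L$-tuples of invariant symmetric matrices. Let $\mcl P$ be the compact convex set of those $\rho\in\mcl C$ for which each $\rho_k$ is a probability measure on $X\times X$. For $\bc\in\mcl C$, the vector $v$ is constant and the tilted law is invariant. Hence $\nabla\sfF(\mcl C)\subset\mcl P$.

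\begin{proposition}[Convexity]\label{p.convex}
The function $\sfF$ is convex on $\mcl C$.
\end{proposition}

For paths of the form~\eqref{e.F=F}, this is~\cite[Theorem~5.1]{BCHIM}. Since we need all invariant paths, we include a proof. It follows~\cite[Section~5]{BCHIM}, except that Lemma~\ref{l.BL} replaces the matrix-weighted inequality used there.

\begin{proof}
\emph{Step 1: a single level.} Let a group act transitively on a finite set $Y$, and let $\eta\in\R^Y$ be random with an invariant log-concave law. Let $h$ be the sum of $\eta$ and an independent centered Gaussian vector with an invariant covariance. We claim that $\E\log\sum_{i\in Y}e^{h(i)}$ is concave in this covariance. Note that the law of $h$ is invariant and log-concave.

Let $\pi_i=e^{h(i)}/\sum_je^{h(j)}$ and $\Gamma=\diag(\pi)-\pi\pi^\tp$. For a $Y\times Y$ matrix $M$, write
\begin{equation*}
\bar M_{ij}=(\delta_i-\pi)^\tp M(\delta_j-\pi),\qquad[M]^2=\E\sum_{i,j}\pi_i\pi_jM_{ij}^2 .
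\end{equation*}
Let $K$ be symmetric and invariant, so that its diagonal is constant. Set $a_i=(K\pi)_i-\pi^\tp K\pi$. The derivative in the direction $K$ is $\frac12(K_{ii}-\E\,\pi^\tp K\pi)$. Since $\bar K_{ii}=K_{ii}-\pi^\tp K\pi-2a_i$ and $\sum_i\pi_ia_i=0$, the second derivative is
\begin{equation*}
-\frac14\E\,K\cdot\nabla^2(\pi^\tp K\pi)=-\frac12\Big([\bar K]^2+\E\sum_i\pi_i\bar K_{ii}a_i\Big)=-\frac12\Big([\bar K]^2-2\,\E\sum_i\pi_ia_i^2\Big).
\end{equation*}

We first find a deterministic antisymmetric matrix $\vartheta$ such that
\begin{equation}\label{e.center}
f_{ij}=a_i-a_j+\bar\vartheta_{ij}\qquad\text{satisfies}\qquad\E[\pi_i\pi_jf_{ij}]=0\quad\text{for all }i,j .
\end{equation}
On antisymmetric matrices, the map $\vartheta\mapsto(\E[\pi_i\pi_j\bar\vartheta_{ij}])_{ij}=\E[\Gamma\vartheta\Gamma]$ is self-adjoint, with quadratic form $[\bar\vartheta]^2$. As $\bar\vartheta_{ij}=\vartheta_{ij}-(\vartheta\pi)_i+(\vartheta\pi)_j$, every element of its kernel has the form $(c_i-c_j)_{ij}$. The numbers $\E[\pi_ia_i]$ are equal by symmetry and sum to zero, so they vanish. Hence $(\E[\pi_i\pi_j(a_i-a_j)])_{ij}$ is orthogonal to the kernel and lies in the range. This proves~\eqref{e.center}.

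With $M=K-\vartheta$, we have $f_{ij}=\vartheta_{ij}+(M\pi)_i-(M\pi)_j$, so $\nabla f_{ij}=\Gamma M^\tp(\delta_i-\delta_j)$. We apply Lemma~\ref{l.BL} with $U=-\log(\pi_i\pi_j)$, whose Hessian is $2\Gamma$. By~\eqref{e.center}, this gives
\begin{equation*}
\E[\pi_i\pi_jf_{ij}^2]\le\frac12\E\sum_l\pi_i\pi_j\pi_l(\bar M_{il}-\bar M_{jl})^2 .
\end{equation*}
Sum over $i,j$. The left side becomes $2\,\E\sum_i\pi_ia_i^2+[\bar\vartheta]^2$. The right side becomes $[\bar M]^2=[\bar K]^2+[\bar\vartheta]^2$, since $\bar K$ is symmetric and $\bar\vartheta$ is antisymmetric. The second derivative is therefore nonpositive.

\emph{Step 2: the cascade.} In~\eqref{e.cascade}, the constant $v$ contributes a term linear in $\bc$. By monotone convergence, it suffices to prove concavity of the first term with $\alpha$ restricted to $\{1,\dots,m\}^{L-1}$. This term is unchanged if the first $m$ arrival times at each vertex are put in a uniformly random order. They then have the law of $\mathsf t(U_1,\dots,U_m)$, where $\mathsf t$ is Gamma$(m+1)$, the $U_j$ are uniform on $[0,1]$, and all are independent. Both $\log\mathsf t$ and $\log U_j$ have log-concave densities. Hence $(\log\mathsf w_\alpha)_\alpha$ is log-concave, and its law is invariant under the automorphisms of the $m$-ary tree. We conclude by Step~1 with $Y=X\times\{1,\dots,m\}^{L-1}$ and $\eta(x,\alpha)=\log\mathsf w_\alpha$, since the covariance of $\sum_kz_{\alpha|k}(x)$ is invariant and linear in $\bc$.
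\end{proof}

\section{A covariance estimate for two overlaps}\label{s.cov}

We consider two kernels $R$ and $S$ and a window of levels. We assume that, in this window, the field acting on each kernel is at least proportional to the increment of the mean of the other. Their covariance can then be bounded even though these increments may be arbitrarily small.

\begin{proposition}[Covariance estimate]\label{p.cov}
Let $\bc\in\mcl C$ and $\rho=\nabla\sfF(\bc)$. Let $R,S$ be invariant positive kernels with $\tr R(x,x)\le\Lambda$ and $\tr S(x,x)\le\Lambda$. Let $j,\ell\ge1$ with $j+\ell\le L-1$, and let $\mcl W=\{j,\dots,j+\ell-1\}$. Suppose that $\eps>0$ and positive definite $a,b\in\sfS_+$ satisfy $2N\eps\Lambda(|a|+|b|)\le\ell$ and
\begin{gather}
(\rho_{j+\ell}-\rho_j)(R)\le a,\qquad(\rho_{j+\ell}-\rho_j)(S)\le b,\label{e.hyp1}\\
\bc_{k+1}-\bc_k\ge\frac\eps\ell\,(b\cdot R+a\cdot S)\qquad\text{for all }k\in\mcl W.\label{e.hyp2}
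\end{gather}
Set $\beta=(N\eps)^{-1}$ and $\Delta=\ell/L$. Then, for a constant $C$ depending only on $D$ and $\Lambda$,
\begin{equation*}
\frac1\ell\sum_{k\in\mcl W}\big|\rho_k(R\cdot S)-\rho_k(R)\cdot\rho_k(S)\big|\le C\bigg(\frac{\sqrt\beta}{\zeta_j}+\frac\beta{\zeta_j\Delta}+\tr a+\tr b\bigg).
\end{equation*}
\end{proposition}

\begin{proof}
For $A\ge0$ and symmetric $K$, write $\|K\|_A^2=\tr(AKAK)$. This quantity is increasing in $A$, because $KAK\ge0$. Moreover, $\|K'\|_A\le\|K\|_A$ whenever $-K\le K'\le K$, because $\tr(A(K-K')A(K+K'))\ge0$.

\emph{Step 1: a change of coordinates.} The positive definite matrix
\begin{equation*}
g=a^{-1/2}(a^{1/2}ba^{1/2})^{1/2}a^{-1/2}\in\sfS_+
\end{equation*}
satisfies $gag=b$. Set
\begin{equation*}
\tilde R=g^{1/2}Rg^{1/2},\qquad\tilde S=g^{-1/2}Sg^{-1/2},\qquad K=\tr\tilde R,\qquad K'=\tr\tilde S .
\end{equation*}
Here $K,K'\ge0$ are $X\times X$ matrices. Everything below is symmetric under the exchange of $(R,a,g)$ and $(S,b,g^{-1})$. We claim that
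\begin{equation}\label{e.stab}
\frac1\ell\sum_{k\in\mcl W}\bE\|K\|^2_{A_k}\le D\beta,\qquad\frac1\ell\sum_{k\in\mcl W}\bE\|K'\|^2_{A_k}\le D\beta .
\end{equation}
Define a linear map $\mcl T:\sfS\to\sfS$ by
\begin{equation*}
c'\cdot\mcl T(c)=\frac1\ell\sum_{k\in\mcl W}\bE\tr\big(A_k(c\cdot\tilde R)A_k(c'\cdot\tilde R)\big).
\end{equation*}
It is self-adjoint and preserves $\sfS_+$. Let $e=g^{1/2}ag^{1/2}$, so that $e\cdot\tilde R=b\cdot R$. By~\eqref{e.hyp2} and the assumption on $\ell$, we may use~\eqref{e.increment} with $\Sigma=2N\eps\ell^{-1}\,b\cdot R$. Summing over $k\in\mcl W$, testing against $\tilde R$, and using~\eqref{e.hyp1}, we get
\begin{equation*}
N\eps\,\mcl T(e)\le(\rho_{j+\ell}-\rho_j)(\tilde R)\le e .
\end{equation*}
Suppose that $\mcl T(c)=\theta c$ with $c\ne0$. Since $e$ is positive definite, there is a least $r>0$ with $-re\le c\le re$. Applying $\mcl T$ gives $-r\beta e\le\theta c\le r\beta e$, and so $|\theta|\le\beta$. Thus $\Id\cdot\mcl T(\Id)\le D\beta$. This is the first bound in~\eqref{e.stab}, and the second follows by symmetry.

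\emph{Step 2: reduction to conditional means.} Write $R(x,y)=\sigma(x)\sigma(y)^\tp$ and $S(x,y)=\tau(x)\tau(y)^\tp$. Under the tilted law, let $\sigma=\sigma(x)$, $\tau=\tau(x)$, and
\begin{equation*}
m_k=\bE_k\sigma,\qquad n_k=\bE_k\tau,\qquad\gamma_k=\bE_k\big[(\sigma-m_k)^\tp(\tau-n_k)\big].
\end{equation*}
A tilde denotes left multiplication by $g^{1/2}$ for $\sigma$ and $m_k$, and by $g^{-1/2}$ for $\tau$ and $n_k$. This operation changes neither $\gamma_k$ nor $m_k^\tp n_k$. Since $R(x,y)\cdot S(x,y)=(\sigma^\tp\tau)(x)\cdot(\sigma^\tp\tau)(y)$, we have
\begin{equation*}
\rho_k(R\cdot S)=\bE|m_k^\tp n_k+\gamma_k|^2,\qquad\rho_k(R)\cdot\rho_k(S)=\bE[\tilde m_k\tilde m_k^\tp]\cdot\bE[\tilde n_k\tilde n_k^\tp].
\end{equation*}
Both $m_k^\tp n_k$ and $m_k^\tp n_k+\gamma_k$ have norm at most $\Lambda$, and $|m_k^\tp n_k|^2=\tilde m_k\tilde m_k^\tp\cdot\tilde n_k\tilde n_k^\tp$. Writing $\Var Z=\bE|Z-\bE Z|^2$, we deduce
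\begin{equation}\label{e.split}
\big|\rho_k(R\cdot S)-\rho_k(R)\cdot\rho_k(S)\big|\le2\Lambda\,\bE|\gamma_k|+\tfrac12\Var(\tilde m_k\tilde m_k^\tp)+\tfrac12\Var(\tilde n_k\tilde n_k^\tp).
\end{equation}
The matrix $\gamma_k$ is the sum over $i\le D$ of the conditional covariance matrices of the $i$-th rows of $\tilde\sigma$ and $\tilde\tau$. The $i$-th summand has squared norm $\tr(\Gamma_k\tilde R_{ii}\Gamma_k\tilde S_{ii})$, and the matrices $\tilde R_{ii},\tilde S_{ii}$ are positive semi-definite. Hence
\begin{equation*}
|\gamma_k|^2\le D\tr(\Gamma_kK\Gamma_kK')\le\tfrac D2\big(\|K\|^2_{\Gamma_k}+\|K'\|^2_{\Gamma_k}\big).
\end{equation*}
By Lemma~\ref{l.hessian}, $\Gamma_k\le A_k/\zeta_j$ for $k\in\mcl W$. So~\eqref{e.stab} gives
\begin{equation}\label{e.gamma}
\frac1\ell\sum_{k\in\mcl W}\bE|\gamma_k|\le\frac{D\sqrt\beta}{\zeta_j}.
\end{equation}

\emph{Step 3: concentration of an average over the window.} Let
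\begin{equation*}
Z=\frac1\ell\sum_{i\in\mcl W}(\tilde\sigma-\tilde m_i)(\tilde\sigma-\tilde m_i)^\tp\in\sfS .
\end{equation*}
Fix $c\in\sfS$ with $|c|=1$, and let $K_c=c\cdot\tilde R$. Then $-K\le K_c\le K$, and
\begin{equation*}
c\cdot Z=\frac1\ell\sum_{i\in\mcl W}(\delta_x-\pi_i)^\tp K_c(\delta_x-\pi_i).
\end{equation*}
By invariance and transitivity, $\bE[c\cdot Z\mid x]$ does not depend on $x$. By~\eqref{e.density}, the law of $(h_0,\dots,h_{L-1})$ given $x$ is proportional to $e^{-U}\mathfrak m$, where $\mathfrak m$ is Gaussian and
\begin{equation*}
U=\frac1L\sum_{i=0}^{L-1}\big(\Phi_i(h_i)-h_i(x)\big)\ge0 .
\end{equation*}
The Hessian of $U$ is block-diagonal with blocks $A_i/L$. The gradient of $c\cdot Z$ in $h_i$ is $-\frac2\ell A_iK_c(\delta_x-\pi_i)$ for $i\in\mcl W$, and zero otherwise. We apply Lemma~\ref{l.BL} and average over $x$, using $\bE_i[(\delta_x-\pi_i)(\delta_x-\pi_i)^\tp]=\Gamma_i$. This gives
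\begin{equation*}
\Var(c\cdot Z)\le\frac{4L}{\ell^2}\sum_{i\in\mcl W}\bE\tr(K_cA_iK_c\Gamma_i)\le\frac{4L}{\ell^2\zeta_j}\sum_{i\in\mcl W}\bE\|K\|_{A_i}^2\le\frac{4D\beta}{\zeta_j\Delta}.
\end{equation*}
Summing over an orthonormal basis of $\sfS$, we get $\Var Z\le4D^3\beta/(\zeta_j\Delta)$.

\emph{Step 4: a single level.} Fix $k\in\mcl W$. For $i\in\mcl W$, let $d_i=m_i-m_k$ and $\tilde d_i=g^{1/2}d_i$. Then
\begin{equation}\label{e.single}
\bE_k\big[(\tilde\sigma-\tilde m_i)(\tilde\sigma-\tilde m_i)^\tp\big]=\tilde R(x,x)-\tilde m_k\tilde m_k^\tp\pm\bE_k[\tilde d_i\tilde d_i^{\,\tp}],
\end{equation}
with the plus sign for $i<k$ and the minus sign otherwise. The matrix $\tilde R(x,x)$ is deterministic. Since $(m_i)$ is a martingale,~\eqref{e.hyp1} gives $\bE[d_id_i^\tp]\le a$. Also $|d_i|^2\le4\Lambda$. Although $g$ may be very large, we therefore have
\begin{equation*}
\bE|\tilde d_i\tilde d_i^{\,\tp}|^2\le\bE(d_i\cdot gd_i)^2\le\bE\big[|d_i|^2|gd_i|^2\big]\le4\Lambda\tr(gag)=4\Lambda\tr b .
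\end{equation*}
Averaging~\eqref{e.single} over $i\in\mcl W$, we obtain
\begin{equation*}
\Var(\tilde m_k\tilde m_k^\tp)\le2\Var Z+8\Lambda\tr b\le\frac{8D^3\beta}{\zeta_j\Delta}+8\Lambda\tr b .
\end{equation*}
The same bound holds for $\tilde n_k\tilde n_k^\tp$ with $a$ in place of $b$. Together with~\eqref{e.split} and~\eqref{e.gamma}, this completes the proof.
\end{proof}

\section{Interpolation along critical points}\label{s.interp}

In this section, $X$ is a finite set of configurations of size $N$ on which the permutations of the sites within each species act transitively. We write $F_X(t,q)$ for the free energy with the counting measure on $X$. From now on, $t\in[0,T]$, $|q|_{L^\infty}\le T$, and $C$ denotes constants depending only on $\xi$, $\kappa$, and $T$.

Set $T'=1+T(1+D+\sup_{|a|\le2D}|\nabla\xi(a)|)$ and
\begin{equation*}
\mcl P_L=\{p\in\mcl Q^L:\tr p_{L-1}\le D\},\qquad\mcl B_L=\{q'\in\mcl Q^L:|q'|_{L^\infty}\le T'\}.
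\end{equation*}
For a function $\Psi$ on $\mcl B_L$, define
\begin{equation*}
\Hopf_L[\Psi](t,q)=\sup_{p\in\mcl P_L}\inf_{q'\in\mcl B_L}\Big\{\Psi(q')+\la p,q-q'\ra+t\int_0^1\xi(p)\Big\}.
\end{equation*}

\begin{proposition}[Finite-volume Hopf formula]\label{p.hopf}
Let $N\ge2$ and $J_N=\lceil\sqrt N/\log N\rceil+3$. There is $C$ such that, if $L=J_N\ell$ with an integer $\ell\ge CN$ and if $q\in\mcl Q^L$, then
\begin{equation*}
\big|F_X(t,q)-\Hopf_L[F_X(0,\cdot)](t,q)\big|\le C\,\frac{\log N}{\sqrt N}.
\end{equation*}
\end{proposition}

We first show that formulas of this type are attained at exact critical points, even though they are posed on cones. The sign argument in the proof is close to~\cite[Section~6]{BCHIM}, which builds on the convex selection principle of~\cite{CMX}.

\begin{lemma}[Largest critical value]\label{l.crit}
Let $\mcl C$ be any closed convex cone in a Euclidean space, and let $\mcl P\subset\mcl C$ be compact and convex. Let $\sfF:\mcl C\to\R$ be convex and continuously differentiable with $\nabla\sfF(\mcl C)\subset\mcl P$. Let $\sfH$ be a smooth function with $\nabla\sfH(\mcl P)\subset\mcl C$. Let $\mcl B\subset\mcl C$ be a neighborhood of $\nabla\sfH(\mcl P)$ relative to $\mcl C$, and set $\sfF^*(\rho)=\sup_{\bc\in\mcl B}\{\la\rho,\bc\ra-\sfF(\bc)\}$.

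Call $(\bc,\rho)$ a critical pair if $\rho=\nabla\sfF(\bc)$ and $\bc=\nabla\sfH(\rho)$, and call $\sfF(\bc)-\la\rho,\bc\ra+\sfH(\rho)$ its value. Then $\sfH-\sfF^*$ attains its maximum over $\mcl P$ at the second component of a critical pair. This maximum is the largest value of a critical pair.
\end{lemma}

\begin{proof}
By convexity, $\sfF^*(\nabla\sfF(\bc))=\la\nabla\sfF(\bc),\bc\ra-\sfF(\bc)$ for $\bc\in\mcl B$. So the value of a critical pair is $\sfH(\rho)-\sfF^*(\rho)$, and it suffices to prove the first assertion.

The function $\sfH-\sfF^*$ is upper semi-continuous, so its maximizers form a nonempty compact set. Let $\rho$ be a maximizer of largest norm, $\bc=\nabla\sfH(\rho)$, and $\hat\rho=\nabla\sfF(\bc)$. Moving from $\rho$ towards $\hat\rho$ and using the convexity of $\sfF^*$, we find $\la\hat\rho-\rho,\bc\ra\le\sfF^*(\hat\rho)-\sfF^*(\rho)$. Equivalently, $\sfF^*(\rho)\le\la\rho,\bc\ra-\sfF(\bc)$. Thus $\bc$ attains the supremum defining $\sfF^*(\rho)$. As $\mcl B$ is a neighborhood of $\bc$ in $\mcl C$, this gives $\la\hat\rho-\rho,\bc'-\bc\ra\ge0$ for all $\bc'\in\mcl C$. Since $\mcl C$ is a cone,
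\begin{equation*}
\la\hat\rho-\rho,\bc\ra=0,\qquad\la\hat\rho-\rho,\bc'\ra\ge0\quad\text{for all }\bc'\in\mcl C .
\end{equation*}
The first relation gives $\sfF^*(\hat\rho)=\sfF^*(\rho)$. The second gives $\sfH(\hat\rho)\ge\sfH(\rho)$, by integration along the segment. So $\hat\rho$ is also a maximizer. The second relation with $\bc'=\rho$ gives $\la\hat\rho,\hat\rho\ra\ge\la\rho,\rho\ra+\la\hat\rho-\rho,\hat\rho-\rho\ra$. By the choice of $\rho$, we conclude that $\hat\rho=\rho$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.hopf}]
Write $J=J_N$ and $\Delta=1/J=\ell/L$. Let $\mcl C$, $\mcl P$, and $\sfF$ be as in Section~\ref{s.convex}.

\emph{Step 1: the interpolation.} Extend any sequence $(p_k)_{0\le k<L}$ by reflection, setting $p_{-1-k}=p_{2L-1-k}=p_k$, and define
\begin{equation*}
(\sfM p)_k=\frac1{2\ell+1}\sum_{|i|\le\ell}p_{k+i},\qquad0\le k<L .
\end{equation*}
The operator $\sfM$ is self-adjoint. It preserves $\mcl Q^L$, because
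\begin{equation}\label{e.M}
(\sfM p)_{k+1}-(\sfM p)_k=\frac{p_{k+\ell+1}-p_{k-\ell}}{2\ell+1}.
\end{equation}
Set $\tilde p_k=(\sfM p)_k+\Delta\zeta_k\Id$ and $\tilde q_k=q_k+t\Delta\zeta_k\Id$. For $p\in\mcl P_L$, we have $|\tilde p_k|\le2D$, and monotonicity gives
\begin{equation}\label{e.smooth}
|p-\tilde p|_{L^1}+|q-\tilde q|_{L^1}\le C\Delta .
\end{equation}
Given $\rho$, let $p=p(\rho)$ be defined by $p_k=\rho_k(R)$. If $\rho\in\mcl P$, then $p\in\mcl P_L$. For $r\in[0,1]$, define
\begin{equation*}
\sfH_r(\rho)=\la p,\tilde q\ra+\frac tL\sum_{k=0}^{L-1}\rho_k\big(\xi(R_k)\big),\qquad R_k=(1-r)R+r\tilde p_k .
\end{equation*}
Let $S_k=\nabla\xi(R_k)$ and $s_k=\rho_k(S_k)$. Then
\begin{align}
\nabla\sfH_r(\rho)_k&=\tilde q_k\cdot R+t\,\xi(R_k)+t\,r\,(\sfM s)_k\cdot R,\label{e.gradH}\\
\partial_r\sfH_r(\rho)&=-\frac tL\sum_{k=0}^{L-1}\rho_k\big(S_k\cdot(R-\tilde p_k)\big).\label{e.drH}
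\end{align}
Let $\rho\in\mcl P$. By Lemma~\ref{l.kernel}, $S_k$ and $S_{k+1}-S_k$ are positive kernels. Hence
\begin{equation}\label{e.s}
s_k-s_j\ge(\rho_k-\rho_j)(S_j)\ge0\qquad\text{for }j\le k,
\end{equation}
so $s\in\mcl Q^L$. The same lemma then gives $\nabla\sfH_r(\rho)\in\mcl C$. By Proposition~\ref{p.convex}, Lemma~\ref{l.crit} applies with $\mcl B=\mcl C$. We set
\begin{equation*}
\varphi(r)=\max_{\rho\in\mcl P}\{\sfH_r(\rho)-\sfF^*(\rho)\}.
\end{equation*}

\emph{Step 2: the endpoints.} The function $\sfH_0$ is linear, so $\varphi(0)=\sfF(t\xi(R)+\tilde q\cdot R)=F_X(t,\tilde q)$. By~\eqref{e.lip} and~\eqref{e.smooth}, this is within $C\Delta$ of $F_X(t,q)$.

On $\mcl P$, the function $\sfH_1$ coincides with $\mathsf h\circ p$, where $\mathsf h(p)=\la p,\tilde q\ra+t\int_0^1\xi(\tilde p)$. For $p\in\mcl P_L$, the gradient $\nabla\mathsf h(p)=\tilde q+t\,\sfM\nabla\xi(\tilde p)$ belongs to $\mcl Q^L$ and has supremum norm less than $T'$. The gradient of $\mathsf h\circ p$ is $\nabla\mathsf h(p)\cdot R\in\mcl C$.

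Let $\Psi(q')=F_X(0,q')=\sfF(q'\cdot R)$. This function is convex on $\mcl Q^L$, and $\nabla\Psi(q')=p(\nabla\sfF(q'\cdot R))\in\mcl P_L$. The critical pairs for $(\sfF,\mathsf h\circ p)$ are exactly the pairs $(q'\cdot R,\nabla\sfF(q'\cdot R))$ such that $(q',\nabla\Psi(q'))$ is critical for $(\Psi,\mathsf h)$, and corresponding pairs have the same value. Applying Lemma~\ref{l.crit} to both problems, we get
\begin{equation*}
\varphi(1)=\sup_{p\in\mcl P_L}\inf_{q'\in\mcl B_L}\{\Psi(q')-\la p,q'\ra+\mathsf h(p)\}.
\end{equation*}
By~\eqref{e.smooth}, this is within $C\Delta$ of $\Hopf_L[\Psi](t,q)$.

\emph{Step 3: the derivative.} By~\eqref{e.drH}, $\varphi$ is $Ct$-Lipschitz, so we may assume $t>0$. Let $r\in(0,1)$ be a point of differentiability. Lemma~\ref{l.crit} provides a maximizer $\rho$ with $\rho=\nabla\sfF(\bc)$ and $\bc=\nabla\sfH_r(\rho)$. Since $\varphi(r')-\varphi(r)\ge\sfH_{r'}(\rho)-\sfH_r(\rho)$ for all $r'$, we have $\varphi'(r)=\partial_r\sfH_r(\rho)$.

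Let $1\le i\le J-3$, $j=i\ell$, and $\mcl W=\{j,\dots,j+\ell-1\}$. We apply Proposition~\ref{p.cov} with
\begin{equation*}
S=S_j,\qquad a=p_{j+\ell}-p_j+\Delta^2\Id,\qquad b=s_{j+\ell}-s_j+\Delta^2\Id,\qquad\eps=\frac{t\,r}3 .
\end{equation*}
Here $\Lambda$, $|a|$, and $|b|$ are bounded by $C$, so the condition on $\ell$ holds when $\ell\ge CN$. Condition~\eqref{e.hyp1} follows from~\eqref{e.s}. For $k\in\mcl W$, we have $0\le k-\ell\le j$ and $j+\ell\le k+\ell+1\le L-1$. Since $\Delta/L=\Delta^2/\ell$, identity~\eqref{e.M} gives
\begin{equation*}
\tilde p_{k+1}-\tilde p_k\ge\frac a{3\ell},\qquad\tilde q_{k+1}-\tilde q_k+t\,r\big((\sfM s)_{k+1}-(\sfM s)_k\big)\ge\frac{\eps b}\ell .
\end{equation*}
By Lemma~\ref{l.kernel},
\begin{equation*}
t\,\xi(R_{k+1})-t\,\xi(R_k)\ge t\,r\,(\tilde p_{k+1}-\tilde p_k)\cdot S_k\ge\frac\eps\ell\,a\cdot S_j .
\end{equation*}
In view of~\eqref{e.gradH}, these bounds prove~\eqref{e.hyp2}.

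For $k\in\mcl W$, we have $|S_k-S_j|\le C\tr(\tilde p_{j+\ell}-\tilde p_j)$ pointwise. Proposition~\ref{p.cov}, with $\beta=3/(N\,t\,r)$ and $\zeta_j=i\Delta$, thus yields
\begin{equation*}
\frac1\ell\sum_{k\in\mcl W}\big|\rho_k(S_k\cdot(R-p_k))\big|\le C\bigg(\frac{\sqrt\beta}{i\Delta}+\frac\beta{i\Delta^2}+\tr a+\tr b+\tr(\tilde p_{j+\ell}-\tilde p_j)\bigg).
\end{equation*}
We multiply by $t\Delta$ and sum over $i$. The trace terms telescope and contribute at most $C\Delta$. So do the $3\ell$ levels outside these windows, and so does the replacement of $p_k$ by $\tilde p_k$, by~\eqref{e.smooth}. Since $t\le T$, we obtain
\begin{equation*}
|\varphi'(r)|\le C\Delta+C\Big(\frac1{\sqrt{Nr}}+\frac1{N\Delta r}\Big)\log J .
\end{equation*}
We integrate this over $[1/N,1]$ and use the Lipschitz bound on $[0,1/N]$. This gives
\begin{equation*}
|\varphi(1)-\varphi(0)|\le C\Big(\Delta+\frac{\log N}{\sqrt N}+\frac{(\log N)^2}{N\Delta}\Big).
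\end{equation*}
As $\Delta$ is of order $N^{-1/2}\log N$, the proposition follows from Step~2.
\end{proof}

\section{Approximation and proofs in the general case}\label{s.general}

We now fix $G$ as in Theorem~\ref{t.G}, and allow $C$ to depend on it. In Section~\ref{s.finite}, we compare the sizes $N$ and $mN$ for spins with $n$ values, with explicit dependence on $n$ and none on the weights. In Section~\ref{s.moments}, we reduce arbitrary spins to this case and prove Theorems~\ref{t.main} and~\ref{t.G}.

\subsection{Spins with finitely many values}\label{s.finite}

The first lemma is essentially~\cite[(3.17)]{ho}.

\begin{lemma}\label{l.cover}
Let $P$ be a finitely supported measure on configurations. Let $P_1,\dots,P_{\mcl N}$ be its restrictions to nonempty subsets of its support that cover the support, where $2\le\mcl N\le e^N$. Then
\begin{equation*}
0\le\min_iF_N(t,q;P_i)-F_N(t,q;P)\le C\sqrt{\frac{\log\mcl N}N}.
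\end{equation*}
\end{lemma}

\begin{proof}
The first inequality is clear. Let $L=\lceil\sqrt{N/\log\mcl N}\,\rceil$. By~\eqref{e.lip}, we may assume $q\in\mcl Q^L$ at a cost $C/L$. Let $\Phi^i_k$ be the recursion for $P_i$. The quantity $\zeta^{-1}\log\sum_ie^{\zeta y_i}$ decreases in $\zeta>0$, so backward induction gives $\Phi_k\le\zeta_{k+1}^{-1}\log\sum_ie^{\zeta_{k+1}\Phi^i_k}$. Each $\Phi_0^i$ is $1$-Lipschitz for the supremum norm, and the entries of $z_0$ have variance at most $CN$. Jensen's inequality and Gaussian concentration yield
\begin{equation*}
\E\Phi_0(h_0)\le L\log\sum_i\E e^{\Phi^i_0(h_0)/L}\le\max_i\E\Phi^i_0(h_0)+L\log\mcl N+\frac{CN}L .\qedhere
\end{equation*}
\end{proof}

In the rest of this subsection, $n=\sum_s|\supp\mu_s|$ is finite. We fix $\lambda\in\blacktriangle_N$ and ignore the species with $\lambda_s=0$. A \textbf{type} of size $N$ is a family $\nu=(\nu_s)$ of probability measures on $\supp\mu_s$ such that $N\lambda_s\nu_s$ is integer-valued. Let $X_{N,\nu}$ be the set of configurations in which the spins of species $s$ have empirical measure $\nu_s$, and let $F_{N,\nu}=F_{X_{N,\nu}}$. Proposition~\ref{p.hopf} applies to $X_{N,\nu}$. On this set, the self-overlap equals $R_\nu=\sum_s\lambda_s\int\tau\tau^\tp\d\nu_s(\tau)$. We write $\|\nu-\nu'\|=\sum_s\lambda_s\sum_\tau|\nu_s(\tau)-\nu'_s(\tau)|$.

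The next lemma quantifies the equivalence of ensembles in~\cite[Section~7]{BCHIM}. The argument that corrects a few spins is adapted from~\cite[Lemma~3.3]{ho}.

\begin{lemma}\label{l.ensembles}
Let $\lambda\in\blacktriangle_N\cap\blacktriangle_{N'}$, and let $\nu,\nu'$ be types of sizes $N,N'$. If $\|\nu-\nu'\|+\sqrt{n/N}\le\theta\le\frac12$, then for every $L$ and $q'\in\mcl B_L$,
\begin{equation*}
F_{N,\nu}(0,q')\le F_{N',\nu'}(0,q')+C\theta\log(n/\theta).
\end{equation*}
\end{lemma}

\begin{proof}
Let $y_{k,i}\in\R^D$ be independent centered Gaussian vectors with covariance $B_k=2(q'_k-q'_{k-1})$, where $q'_{-1}=0$. Write $y_k=(y_{k,i})_i$ and $Y_i=\sum_ky_{k,i}$. For a finite set $X$ of configurations and $v\in\R^X$, let $\phi(X,v)$ be the value of $\E\Phi_0(h_0)$ for $z_k(x)=\sum_iy_{k,i}\cdot x_i$. Then
\begin{equation*}
F_{N,\nu}(0,q')=q'_{L-1}\cdot R_\nu-\frac1N\phi(X_{N,\nu},0),
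\end{equation*}
and $|R_\nu-R_{\nu'}|\le D\theta$. It remains to compare the values of $\phi$.

Applying the Gibbs variational principle at each level gives
\begin{equation}\label{e.gibbs}
\phi(X,v)=\max_Q\bigg\{\E_Q\Big[v(x)+\sum_iY_i\cdot x_i\Big]+\Ent_Q(x\mid y)-\sum_{k=1}^{L-1}\frac{\KL_k(Q)}{\zeta_k}\bigg\}.
\end{equation}
Here $\Ent_Q(x\mid y)$ is the conditional Shannon entropy, and $\KL_k(Q)$ is the mean relative entropy of the law of $y_k$ given $y_0,\dots,y_{k-1}$ with respect to its Gaussian law. The maximum is over laws $Q$ of $(y,x)$ under which $y_0$ has its Gaussian law and each $\KL_k(Q)$ is finite. It is attained by the tilted law.

Consider a single site of species $s$. The function $v\mapsto\phi(\supp\nu'_s,v)-\int v\,\d\nu'_s$ is unchanged when a constant is added to $v$, and it is at least $\max v-\int v\,\d\nu_s'$. It therefore attains its minimum $\phi_s$ at some $v_s$. Since the gradient vanishes at $v_s$, the spin has law $\nu'_s$ under the corresponding tilted law $Q_s$. The function $\sum_s\sum_{i\in I_{N',s}}v_s(x_i)$ is constant on $X_{N',\nu'}$. Add it to the energy and then enlarge $X_{N',\nu'}$ to the product of the supports. The recursion on a product set is additive over sites, so
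\begin{equation}\label{e.ens1}
\phi(X_{N',\nu'},0)\le N'\sum_s\lambda_s\phi_s .
\end{equation}

For the lower bound at size $N$, let the pairs $((y_{k,i})_k,x_i)$ be independent, with law $Q_s$ for $i\in I_{N,s}$. For this product law, the expression in braces in~\eqref{e.gibbs} with $v=0$ equals $N\sum_s\lambda_s\phi_s$. Let $x'\in X_{N,\nu}$ be obtained from $x$, by a deterministic rule, by changing as few spins as possible. By the Cauchy--Schwarz inequality, the mean number of changes is at most $N\|\nu-\nu'\|+\sqrt{nN}\le N\theta$.

We use the law of $(y,x')$ in~\eqref{e.gibbs}. The terms $\KL_k$ are unchanged. By Fano's inequality and the concavity of the binary entropy,
\begin{equation*}
\Ent(x\mid y)-\Ent(x'\mid y)\le\Ent(x\mid x')\le\sum_i\Ent(x_i\mid x'_i)\le CN\theta\log(n/\theta).
\end{equation*}
For the energy, let $c\in\R^D$ be a unit vector. A Gaussian shift and the Lipschitz property of $\Phi_k$ show that, under $Q_s$ and given the previous levels, $e^{c\cdot y_{k,i}}$ has mean at most
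\begin{equation*}
\exp\big(\tfrac12c\cdot B_kc+\sqrt D\,|B_kc|\big)\le\exp(C\tr B_k).
\end{equation*}
Hence $\E e^{c\cdot Y_i}\le C$, uniformly in $L$ and $v_s$. For any $u>0$, it follows that
\begin{equation*}
\E\sum_i|Y_i|\mathbf 1_{\{x_i\ne x_i'\}}\le uN\theta+\sum_i\E(|Y_i|-u)_+\le uN\theta+CNe^{-u/\sqrt D}.
\end{equation*}
Taking $u=\sqrt D\log(1/\theta)$, we obtain $\phi(X_{N,\nu},0)\ge N\sum_s\lambda_s\phi_s-CN\theta\log(n/\theta)$. With~\eqref{e.ens1}, this proves the lemma.
\end{proof}

\begin{proposition}\label{p.finite}
If $n=\sum_s|\supp\mu_s|$ is finite, then for all $N\ge2$, $m\in\N$, and $\lambda\in\blacktriangle_N$,
\begin{equation*}
\big|\bar F^G_{N,\lambda}(t,q)-\bar F^G_{mN,\lambda}(t,q)\big|\le C\sqrt{\frac nN}\,\log N .
\end{equation*}
\end{proposition}

\begin{proof}
Let $\eta=\sqrt{n/N}\log N$ and $N'=mN$. By Jensen's inequality, both free energies are bounded by $C$. So we may assume that $\eta$ is small enough to ensure $n\log(N+1)\le N$ and $\theta:=3\sqrt{n/N}\le\frac12$. By~\eqref{e.lip}, we may also assume $q\in\mcl Q^L$, where $L$ is a multiple of $J_NJ_{N'}$ so large that Proposition~\ref{p.hopf} applies at both sizes.

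Let $M\in\{N,N'\}$. There are at most $(M+1)^n$ types of size $M$. The reference measure of $\bar F^G_{M,\lambda}$ gives each point of $X_{M,\nu}$ the mass $e^{-Me(\nu)}$, where
\begin{equation*}
e(\nu)=-\sum_s\lambda_s\sum_\tau\nu_s(\tau)\log\mu_s(\tau)-G(R_\nu).
\end{equation*}
Lemma~\ref{l.cover} and Proposition~\ref{p.hopf} give
\begin{equation}\label{e.min}
\Big|\bar F^G_{M,\lambda}(t,q)-\min_\nu\big\{e(\nu)+\Hopf_L[F_{M,\nu}(0,\cdot)](t,q)\big\}\Big|\le C\eta,
\end{equation}
where the minimum is over types of size $M$.

Let $\nu,\nu'$ be types of sizes $N,N'$ with $\|\nu-\nu'\|\le2n/N$. Lemma~\ref{l.ensembles}, used in both directions, shows that $F_{N,\nu}(0,\cdot)$ and $F_{N',\nu'}(0,\cdot)$ differ by at most $C\eta$ on $\mcl B_L$. The corresponding values of $\Hopf_L$ then differ by at most $C\eta$.

Every type of size $N$ is a type of size $N'$. Conversely, let $\nu'$ have size $N'$. In each species, choose an atom of largest $\mu_s$-mass. Round the masses that $\nu'_s$ gives to the other atoms down to multiples of $1/(N\lambda_s)$, and give the excess to the chosen atom. The resulting type $\nu$ has size $N$ and satisfies $\|\nu-\nu'\|\le2n/N$. The first term of $e$ does not increase, so $e(\nu)\le e(\nu')+Cn/N$. Hence the two minima in~\eqref{e.min} differ by at most $C\eta$.
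\end{proof}

\subsection{General spins}\label{s.moments}

Rounding the spins to a fine grid would make $n$ a power of $N$. By matching moments instead, we keep $n$ a power of $\log N$.

\begin{lemma}\label{l.site}
Let $(\mu_s)$ be arbitrary. For all $N,N'$, $\lambda\in\blacktriangle_N$, and $\lambda'\in\blacktriangle_{N'}$,
\begin{equation}\label{e.size}
\big|N\bar F^G_{N,\lambda}(t,q)-N'\bar F^G_{N',\lambda'}(t,q)\big|\le C\sum_s|N\lambda_s-N'\lambda'_s| .
\end{equation}
If each $\mu_s$ is replaced by a probability measure on $[-1,1]^{\kappa_s}$ with the same moments of total degree at most $d$, then $\bar F^G_{N,\lambda}(t,q)$ changes by at most $Ce^{-d/2}$.
\end{lemma}

\begin{proof}
By~\eqref{e.lip}, we may assume that $q$ is a step path. Fix a site $i$ of species $s$. Write $\tau=\sigma_i$, and let $\omega$ stand for the other spins and $\alpha$. Let $\mcl H(\tau,\omega)=H^{t,q}_N(\sigma,\alpha)+NG(R(\sigma,\sigma))$ and $V(\tau,\omega)=\mcl H(\tau,\omega)-\mcl H(0,\omega)$. Let $\la\cdot\ra_0$ be the Gibbs average over $\omega$ associated with $\mcl H(0,\omega)$. Changing the law of $\tau$ from $\delta_0$ to $\mu$ adds $-\E\log Z_\mu$ to $N$ times the free energy, where
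\begin{equation*}
Z_\mu=\Big\la\int e^{V(\tau,\omega)}\,\d\mu(\tau)\Big\ra_0 .
\end{equation*}
By~\eqref{e.HN}, given $\fR$, the Gaussian process $V$ is independent of $\la\cdot\ra_0$. Let $R_0$ be the self-overlap at $\tau=0$. Set $\xi_0(a)=N(\xi(R_0+a/N)-\xi(R_0))$, and define $G_0$ in the same way. These functions are entire, and they are bounded on bounded sets of complex matrices, uniformly in $N$ and $\omega$. For fixed $\omega$, the covariance of $V(\tau,\omega)$ and $V(\tau',\omega)$ is
\begin{equation*}
c(\tau,\tau')=2t\,\xi_0(\tau\tau'^\tp)+2q(1)\cdot\tau\tau'^\tp,
\end{equation*}
and the mean of $V(\tau,\omega)$ is $G_0(\tau\tau^\tp)-\frac12c(\tau,\tau)$. Jensen's inequality thus gives
\begin{equation}\label{e.Z}
|\E\log Z_\mu|\le C,\qquad\E Z_\mu^{-2}\le C .
\end{equation}

A system of size $N\ge2$ with one spin frozen at $0$ is the system of size $N-1$ in which $(N-1)\xi(R)$ and $(N-1)G(R)$ are replaced by $N\xi(\frac{N-1}NR)$ and $NG(\frac{N-1}NR)$. The differences are bounded by $C$. By Gaussian interpolation and~\eqref{e.Z}, adding or removing one site therefore changes $N\bar F^G_{N,\lambda}$ by at most $C$. This proves~\eqref{e.size}.

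Now let $\mu,\mu'$ have the same moments up to degree $d$. By Jensen's inequality,
\begin{equation*}
\E(Z_\mu-Z_{\mu'})^2\le\E\Big\la\iint\chi(\tau,\tau')\,\d(\mu-\mu')(\tau)\,\d(\mu-\mu')(\tau')\Big\ra_0,
\end{equation*}
where $\chi(\tau,\tau')=\exp(c(\tau,\tau')+G_0(\tau\tau^\tp)+G_0(\tau'\tau'^\tp))$. The function $z\mapsto\chi(z\tau,\tau')$ is entire and bounded by $C$ for $|z|\le e$. By Cauchy's estimates, $\chi$ is within $Ce^{-d}$ of its Taylor polynomial of degree $d$ in $\tau$. This polynomial integrates to zero against $\mu-\mu'$. Hence $\E(Z_\mu-Z_{\mu'})^2\le Ce^{-d}$, and~\eqref{e.Z} gives
\begin{equation*}
\E|\log Z_\mu-\log Z_{\mu'}|\le\E\big[|Z_\mu-Z_{\mu'}|\,(Z_\mu^{-1}+Z_{\mu'}^{-1})\big]\le Ce^{-d/2}.
\end{equation*}
This bound holds whatever the laws of the other spins are. The second claim follows by replacing the $N$ laws one at a time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.G}]
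Fix $N\ge2$ and $\lambda_N\in\blacktriangle_N$, and let $d=\lceil\log N\rceil$. By Carath\'eodory's theorem, each $\mu_s$ has the same moments up to degree $d$ as a probability measure on $[-1,1]^{\kappa_s}$ with at most $(d+1)^{\kappa_s}$ atoms. We apply Proposition~\ref{p.finite} to these measures, and Lemma~\ref{l.site} at the sizes $N$ and $mN$. This gives, for all $m\in\N$,
\begin{equation}\label{e.cauchy}
\big|\bar F^G_{N,\lambda_N}(t,q)-\bar F^G_{mN,\lambda_N}(t,q)\big|\le C\eta_N,\qquad\eta_N=N^{-1/2}(\log N)^{1+\bar\kappa/2}.
\end{equation}
For finite supports, Proposition~\ref{p.finite} gives~\eqref{e.cauchy} directly with $\eta_N=\sqrt{n/N}\log N$.

Let $\lambda\in\blacktriangle_\infty$, and choose $\lambda'_M\in\blacktriangle_M$ converging to $\lambda$. Using~\eqref{e.cauchy} with $m=\lfloor M/N\rfloor$ together with~\eqref{e.size}, we get
\begin{equation*}
\limsup_{M\to\infty}\big|\bar F^G_{N,\lambda_N}(t,q)-\bar F^G_{M,\lambda'_M}(t,q)\big|\le C\big(\eta_N+|\lambda_N-\lambda|\big).
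\end{equation*}
The choice $\lambda_N=\lambda'_N$ shows that $(\bar F^G_{M,\lambda'_M}(t,q))_M$ is a Cauchy sequence. We define $f^G_\lambda(t,q)$ as its limit. The last display is then the announced estimate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.main}]
Take $G=0$ and any sequence $\lambda'_M\to\lambda$. By Theorem~\ref{t.G} and~\eqref{e.lip}, $\bar F_{M,\lambda'_M}$ converges pointwise on $[0,\infty)\times\mcl Q_1$. By~\cite[Theorem~1.2]{chen}, the limit $f^0_\lambda(t,q)$ is the value of $\mcl J_{\lambda,t,q}$ at a critical point. The estimates are those of Theorem~\ref{t.G}.
\end{proof}

\section{Optimality of the exponent}\label{s.optimal}

We show that, in the model of Theorem~\ref{t.optimal}, the limit free energy has a corner, and that the finite-volume free energy can only turn on the scale $N^{-1/2}$.

\begin{proof}[Proof of Theorem~\ref{t.optimal}]
Let $x_s=\frac1N\sum_{i\in I_{N,s}}\sigma_i\in[0,\frac12]$. For a constant path the cascade plays no role, and the Hamiltonian is
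\begin{equation*}
\sqrt{2t}H_N(\sigma)-tNx_1x_2+\sum_iy_i\sigma_i .
\end{equation*}
Here the $y_i$ are independent Gaussian variables, with mean $-q^\delta_s$ and variance $2q_s^\delta$ for $i\in I_{N,s}$. Write $F(\delta)=\bar F_{N,\lambda}(t,q^\delta)$ and $f(\delta)=f_\lambda(t,q^\delta)$. Let $F_A(\delta)$ and $\la\cdot\ra_A$ be the free energy and the Gibbs average for the restriction of $P_{N,\lambda}$ to a set $A$. By~\eqref{e.grad} with $L=1$,
\begin{equation}\label{e.der}
F_A'(\delta)=\E\la R_1-R_2\ra_A,
\end{equation}
where $R_s$ is the overlap of two replicas in species $s$.

\emph{Step 1: the limit has a corner.} Restricting to $\{x_1=0\}$ gives $F(0)\le\log2-c_1$, where $c_1=\frac12\E\log(1+e^{y_1})>0$ is evaluated at $\delta=0$ and does not depend on $t$. For $c_0\in(0,\frac14)$, we cover the configurations by
\begin{equation*}
A=\{x_1\le c_0^2,\ x_2\ge c_0\},\qquad B=\{x_1,x_2\le c_0\},\qquad B'=\{x_1,x_2\ge c_0^2\},
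\end{equation*}
and by the set $A'$ obtained from $A$ by exchanging the species.

The exponential of the Hamiltonian has mean one, so $F_B(0)\ge-\frac1N\log P_{N,\lambda}(B)$. We fix $c_0$ so small that this is at least $\log2-c_1/2$ for all $N$. The standard bound on the maximum of $2^N$ Gaussian variables gives $F_{B'}(0)\ge tc_0^4-C_0(\sqrt t+1)$, with an absolute constant $C_0$. We fix $t$ so large that this is at least $\log2$. Since $F_A(0)=F_{A'}(0)$, Lemma~\ref{l.cover} now implies that $F_A(0)-F(0)\to0$ as $N\to\infty$ along even integers.

On $A$, we have $R_1\le c_0^2$ and
\begin{equation*}
\la R_2\ra_A=\frac1N\sum_{i\in I_{N,2}}\la\sigma_i\ra_A^2\ge2\la x_2\ra_A^2\ge2c_0^2 .
\end{equation*}
By~\eqref{e.der}, $F(\delta)\le F_A(\delta)\le F_A(0)-c_0^2\delta$ for $\delta\in[0,\frac12]$. Letting $N\to\infty$, we get
\begin{equation}\label{e.corner}
f(\delta)\le f(0)-c_0^2\delta .
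\end{equation}

\emph{Step 2: rounding in finite volume.} By~\eqref{e.der}, $F'(\delta)$ is the mean of a fixed function of $(H_N,y)$ that is bounded by $1$. Only the law of $y$ depends on $\delta$. For $\delta\in[0,\frac12]$, its relative entropy with respect to the law at $\delta=0$ is at most a constant times $N\delta^2$. By symmetry, $F'(0)=0$. Pinsker's inequality gives $|F'(\delta)|\le C_1\sqrt N\delta$ for an absolute constant $C_1\ge1$. Hence $F(\delta)\ge F(0)-C_1\sqrt N\delta^2$. Combined with~\eqref{e.corner}, this yields
\begin{equation*}
(F-f)(\delta)-(F-f)(0)\ge c_0^2\delta-C_1\sqrt N\delta^2 .
\end{equation*}
At $\delta=c_0^2/(2C_1\sqrt N)$, the right side equals $c_0^4/(4C_1\sqrt N)$. The theorem follows with $c=c_0^4/(8C_1)$.
\end{proof}

\end{document}
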